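\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[numbers]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{When Are L-Estimators in Tobit Models Robust?\\ A Tukey Depth Criterion for Consistency\\ and the Optimal Breakdown Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Censored regression quantiles, and the L-estimators built from them, need no moments of the errors when the parameter space is compact. We determine what happens when that constraint is removed. The regressors are i.i.d.\ and integrable, the errors may be heteroskedastic and have summable maximal autocorrelations, and the quantile coefficients are identified. Let $Z$ be the smaller of the response and the reciprocal of the Tukey depth of the regressor. In fixed dimension, a global minimizer of Powell's criterion is consistent if and only if $zP(Z>z)\to0$, and strongly consistent if and only if $\E Z<\infty$. The same holds for trimmed L-estimators with nonnegative weights, including their two-stage version with one endogenous regressor and one instrument. Thus Cauchy errors cause inconsistency whenever the model contains a continuous regressor and its square. For Gaussian regressors and i.i.d.\ Cauchy errors, regression quantiles have critical dimension $2\log n$. Finally, for designs in general position, we find the largest breakdown point for response outliers that a consistent estimator of a censored regression quantile can have. We attain it with an estimator that, on clean data, eventually coincides with the compactly constrained one.
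\end{abstract}

\section{Introduction and Literature Review}

We study the robustness of quantile-based estimators in the Tobit model. One observes regressors $x_i=(1,\xi_i^\top)^\top\in\R^{d+1}$ and responses $y_i\ge0$, and the conditional $\tau$-quantile of $y_i$ is $(x_i^\top\beta(\tau))_+$. The estimator of Powell \cite{P84,P86} minimizes
\begin{equation}\label{powell}
\sum_{i=1}^n\rho_\tau\big(y_i-(x_i^\top b)_+\big),\qquad \rho_\tau(u)=u(\tau-\ind\{u\le0\}).
\end{equation}
Control function versions allow for endogenous regressors; see \cite{BP07,CFK15} and the survey \cite{SSD26}. Shukla, Dhar and Shalabh \cite{SDS24} average the two-stage estimates over $\tau$ and study the resulting L-estimators under dependent errors. Their main argument for the method is robustness. It is meant to tolerate outliers, heavy censoring and errors without moments, such as Cauchy errors.

The theory in \cite{P84,P86,SDS24} minimizes \eqref{powell} over a given compact set. For a convex criterion this would be a convenience, since a local minimum is global. But \eqref{powell} is not convex, and in applications no bound on the coefficients is supplied. We ask whether the robustness belongs to the criterion or to the compact set, and how much robustness any estimator can have under censoring.

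\subsection{Background on Robustness under Censoring}

Without censoring, regression quantiles resist a positive fraction of response outliers for regular designs \cite{HJKP90}. With censoring, \v{C}\'{\i}\v{z}ek \cite{C12} documented the sensitivity of standard estimators to outliers and proposed trimmed alternatives. Salibian-Barrera and Yohai \cite{SY08} gave lower bounds on the breakdown points of S-, MM- and $\tau$-estimators under random censoring. Debruyne et al.\ \cite{DHPV08} adapted the regression depth of Rousseeuw and Hubert \cite{RH99} to censored data. We know of no earlier necessary and sufficient condition for the consistency of the minimizer of \eqref{powell}, and of no exact optimal breakdown point in Powell's model.

The mechanism of failure is geometric. If $x_i$ is a vertex of the convex hull of the regressors, a steep hyperplane can fit $y_i$ exactly and be nonpositive at every other point. This fit beats the true one as soon as $y_i$ exceeds a constant times $n$. Consistency is therefore a contest between the tail of the response and the number of nearly extreme design points. A related interplay of noise tails and model complexity appears for least squares in \cite{HW19}.

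\subsection{Our Contribution}

The Tukey depth \cite{T75} of a point $x$ and the \emph{depth-truncated response} are
\begin{equation}\label{Z}
h(x)=\inf\{P(x_1^\top b\ge0):\ x^\top b\ge0\},\qquad Z_i=\min\{y_i,\,1/h(x_i)\},
\end{equation}
with $1/0=\infty$. Our results are the following. The first and the last assume i.i.d.\ integrable regressors, errors with summable maximal autocorrelations, and identified coefficients.
\begin{enumerate}
\item In fixed dimension, the unconstrained regression quantiles and their L-estimators are consistent exactly when $zP(Z>z)\to0$. They are strongly consistent exactly when $\E Z<\infty$ (Theorems \ref{weak} and \ref{strong}). These are the conditions of the weak and strong laws of large numbers for $Z$. They do not involve the quantile level, so no amount of trimming changes them.
\item For Gaussian regressors and i.i.d.\ errors of tail index $\alpha\le1$, the critical dimension is $2\kappa_\alpha\log n$, where $\kappa_\alpha(1-\log\kappa_\alpha)=\alpha$. If the errors have a finite mean, every $d=o(n)$ is allowed (Theorem \ref{gauss}).
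\item For designs in general position we give a formula for the optimal breakdown point under response contamination. At the median it is $\E\{P(y>0\mid x)-\frac12\}_+$. A data-driven parameter space attains it and leaves the limit theory on clean data unchanged (Theorem \ref{break}).
\end{enumerate}
These results do not contradict the theorems of \cite{P84,P86,SDS24}. They identify exactly when the compactness assumed there can be dropped.

\subsection{Challenges}

That one extreme point can spoil the fit is easy to see. The difficulty is to show that nothing worse happens, for any design and any heteroskedasticity. The criterion need not have a mean, and the competitor $b$ ranges over all of $\R^{d+1}$.

We write \eqref{powell} as an integral, over response levels, of maximum score criteria \cite{M85}. Integrated scores of this kind were used by Chen \cite{Ch10}. At each level we must control the halfspaces that contain too many large responses. A uniform bound over halfspaces loses a factor $\log n$, which is too much for an exact criterion. Instead we examine the deepest large response in the halfspace and compare its sample depth with its population depth (Lemma \ref{key}).

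\subsection{Outline of the Paper}

Section \ref{meth} defines the estimators. Section \ref{main} states the assumptions and results, Section \ref{ex} gives examples, and Section \ref{concl} concludes. The proofs are in Section \ref{app}.

\medskip\noindent\textbf{Notations:}
\begin{itemize}
\item $\E_n$ is the sample average, $|\cdot|$ is the Euclidean norm, and $\|b\|_n=\E_n|x^\top b|$.
\item $m_b(x)=(x^\top b)_+$, and $F(\cdot\mid x)$ is the conditional distribution function of $y$.
\item $\T=[\tau_0,\tau_1]\subset(0,1)$ may be a single point, and $a=1-\tau_1$.
\item For a halfspace $H$, $\#H=\#\{i\le n:x_i\in H\}$ and $P(H)=P(x_1\in H)$.
\item $C$ is a finite constant that may change from line to line. Outer probability is understood where measurability is in doubt.
\end{itemize}

\section{Methodology}\label{meth}

\subsection{The IV Estimation Technique}

The model of \cite{SDS24} has exogenous regressors $\tilde x_i$ (including the constant), an endogenous regressor $w_i$ and one excluded instrument $z_{1i}$:
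\begin{equation}\label{iv}
y_i=(\tilde x_i^\top\alpha_0+w_i\gamma_0+\rho_0\vartheta_i+\varepsilon_i)_+,\qquad
w_i=z_{1i}\delta_1+\tilde x_i^\top\delta_2+\vartheta_i .
\end{equation}
The first stage computes least squares residuals $e_i$ from the second equation. The second stage minimizes \eqref{powell} with regressors $(\tilde x_i^\top,w_i,e_i)^\top$. Put $x_i=(\tilde x_i^\top,z_{1i},w_i)^\top$. The second-stage regressors equal $\hat A x_i$, where the matrix $\hat A$ is invertible if $\hat\delta_1\ne0$ and does not depend on the responses. So the second stage is a reparametrization of \eqref{powell} with regressors $x_i$, and we work with the latter.

\subsection{The Class of L-estimators}

Since $\rho_\tau(y-m)=\tau y-\min(y,m)+(1-\tau)m$, minimizing \eqref{powell} is the same as maximizing the \emph{gain}
\begin{equation}\label{gain}
G_n(b,\tau)=\sum_{i=1}^n\big\{\min(y_i,m_b(x_i))-(1-\tau)m_b(x_i)\big\}=\int_0^\infty S_n(b,s,\tau)\,ds,
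\end{equation}
where
\[
S_n(b,s,\tau)=\sum_{i=1}^n\ind\{x_i^\top b>s\}\big(\ind\{y_i>s\}-(1-\tau)\big).
\]
The gain is bounded above and linear on finitely many polyhedra, so its maximum over $\R^{d+1}$ is attained. Let $\hat\beta_n(\tau)$ be any global maximizer, chosen bounded and measurable in $\tau$. For a probability measure $\mu$ on $\T$, put
\[
\cL_n=\int\hat\beta_n(\tau)\,\mu(d\tau),\qquad \cL_0=\int\beta(\tau)\,\mu(d\tau).
\]
This covers trimmed and Winsorized means. A point mass $\mu$ gives a single regression quantile.

\subsection{A Data-Driven Parameter Space}\label{newest}

Define the discrepancy
\[
\hat\Delta_n(b,\tau)=\sup_{c\in\R^{d+1}}\E_n\Big[\ind\{m_c<m_b\}\big(\ind\{y<m_b\}-\tau\big)+\ind\{m_c>m_b\}\big(\tau-\ind\{y\le m_b\}\big)\Big].
\]
It lies in $[0,1]$. It is a sign statistic in the spirit of regression depth \cite{RH99}. Let $N_+$ be the number of positive responses, and let $\hat s(\tau)$ be the $\lceil(1-\tau)N_+\rceil$-th smallest of them (zero if $N_+=0$). Put
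\begin{align*}
\Lambda_n(b,\tau)&=\big(\hat s(\tau)+\|b\|_n\big)\big(\hat\Delta_n(b,\tau)+1/n\big),\\
\hat R(\tau)&=2\sup\big\{\|b\|_n:\ \Lambda_n(b,\tau)\le2\inf\nolimits_{b'}\Lambda_n(b',\tau)\big\}.
\end{align*}
Let $\tilde\beta_n(\tau)$ maximize $G_n(\cdot,\tau)$ over $\{b:\|b\|_n\le\hat R(\tau)\}$. This construction is equivariant under rescaling of $y$ and invertible linear maps of $x$. In particular, it commutes with the first stage.

\section{Main Results}\label{main}

\subsection*{Assumptions:}

\begin{assumption}\label{A1}
The vectors $x_i=(1,\xi_i^\top)^\top$ are i.i.d., $d\ge1$, and $\E|x|<\infty$. The responses are $y_i=g(x_i,U_i)\ge0$, where $g$ is measurable and $(U_i)$ is a strictly stationary sequence independent of $(x_i)$. The maximal correlations $\varrho_k=\sup_{f,f'}\operatorname{Corr}(f(U_0),f'(U_k))$ satisfy $K:=1+2\sum_{k\ge1}\varrho_k<\infty$.
\end{assumption}

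\begin{assumption}\label{A2}
There is a continuous map $\beta:\T\to\R^{d+1}$ such that, for almost every $x$ and all $\tau\in\T$,
\[
F(s\mid x)<\tau\ \text{ for }0\le s<m_{\beta(\tau)}(x),\qquad F(s\mid x)>\tau\ \text{ for }s>m_{\beta(\tau)}(x).
\]
Moreover, $P(x^\top\beta(\tau)>0,\ x^\top b\ne0)>0$ for all $\tau\in\T$ and $b\ne0$.
\end{assumption}

\begin{assumption}\label{A3}
$P(x^\top b=0)=0$ for every $b\neq0$.
\end{assumption}

\begin{remark}
Assumption \ref{A1} covers every i.i.d.\ sample with integrable regressors: take $U_i$ uniform and $g$ the conditional quantile function. It also covers $m$-dependent errors and Gaussian autoregressive errors, the latter as in the simulations of \cite{SDS24}. A Cauchy autoregression with coefficient $0<|\phi|<1$ has $\varrho_k\le\lfloor|\phi|^{-k}\rfloor^{-1/2}$, because a sum of $m$ i.i.d.\ variables has maximal correlation $m^{-1/2}$ with one summand \cite{BDK05}. Assumption \ref{A2} is uniqueness of the quantile together with Powell's rank condition. Assumption \ref{A3} is used only in Theorem \ref{break}.
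\end{remark}

\subsection{Weak and Strong Consistency of $\cL_n$}

\begin{theorem}\label{weak}
Under Assumptions \ref{A1} and \ref{A2}, the following are equivalent:
\begin{enumerate}
\item[(i)] $zP(Z>z)\to0$ as $z\to\infty$;
\item[(ii)] $\sup_{\tau\in\T}|\hat\beta_n(\tau)-\beta(\tau)|\to0$ in probability;
\item[(iii)] $\cL_n\to\cL_0$ in probability.
\end{enumerate}
If (i) fails, then $\limsup_nP(|\cL_n|>R)>0$ for every $R$. If $zP(Z>z)\to\infty$, then $|\cL_n|\to\infty$ in probability.
\end{theorem}

\begin{theorem}\label{strong}
Let Assumptions \ref{A1} and \ref{A2} hold. If $\E Z<\infty$, then almost surely $\sup_{\tau\in\T}|\hat\beta_n(\tau)-\beta(\tau)|\to0$ and $\cL_n\to\cL_0$. If $\E Z=\infty$, then $\limsup_n|\cL_n|=\infty$ almost surely.
\end{theorem}

\begin{proof}
See Section \ref{pf1} for both theorems.
\end{proof}

\begin{corollary}\label{cor}
Let Assumptions \ref{A1} and \ref{A2} hold.
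\begin{enumerate}
\item[(a)] Let $\mathcal B$ be a compact set containing $\beta(\T)$ in its interior. Under (i), with probability tending to one, the maximizers of $G_n(\cdot,\tau)$ over $\R^{d+1}$ and over $\mathcal B$ coincide for all $\tau\in\T$.
\item[(b)] Suppose $y_i=(x_i^\top b_0+\varepsilon_i)_+$ with $(\varepsilon_i)$ independent of $(x_i)$, and put $q(z)=P(h(x)<1/z)$. Then (i) is equivalent to
\begin{equation}\label{loc}
z\,q(z)\,P(\varepsilon>z)\to0 .
\end{equation}
\item[(c)] In model \eqref{iv}, suppose $\E|x|^2<\infty$, $\delta_1\ne0$, and $\vartheta$ is orthogonal to $(\tilde x,z_1)$. Then Theorems \ref{weak} and \ref{strong} hold for the unconstrained two-stage estimators, with $x_i=(\tilde x_i^\top,z_{1i},w_i)^\top$ in \eqref{Z}.
\end{enumerate}
\end{corollary}

\begin{proof}
See Section \ref{pf1}.
\end{proof}

\begin{remark}
By (a), whenever the constrained L-estimator has a $\sqrt n$-normal limit, condition (i) is necessary and sufficient for the unconstrained one to have that limit.
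\end{remark}

\subsection{The Critical Dimension}

For $0<\alpha\le1$, let $\kappa_\alpha\in(0,1]$ be the solution of $\kappa(1-\log\kappa)=\alpha$. Note that $\kappa_1=1$.

\begin{theorem}\label{gauss}
Let the observations be i.i.d., with $\xi\sim N(0,I_d)$, $2\le d=d_n=o(n)$ and $y=(b_0+\xi^\top v_n+\varepsilon)_+$. Suppose $b_0$ and $|v_n|=\sigma>0$ are fixed, and $\varepsilon$ is independent of $\xi$ with a fixed, strictly increasing distribution function. Put $e_n=\sup_{\tau\in\T}|\hat\beta_n(\tau)-\beta(\tau)|$.
\begin{enumerate}
\item[(a)] If $\E\varepsilon_+<\infty$, then $e_n\to0$ in probability.
\item[(b)] If $P(\varepsilon>t)\asymp t^{-\alpha}$ with $0<\alpha\le1$ and $\limsup d/\log n<2\kappa_\alpha$, then $e_n\to0$ in probability.
\item[(c)] For the same tails, if $\liminf d/\log n>2\kappa_\alpha$, then for every $R$,
\[
\liminf_nP\big(\inf\nolimits_{\tau\in\T}|\hat\beta_n(\tau)|>R\big)>0 .
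\]
If $\alpha<1$, this probability tends to one.
\end{enumerate}
\end{theorem}

\begin{proof}
See Section \ref{pf2}.
\end{proof}

\subsection{The Optimal Breakdown Point}

A \emph{$p$-corruption} of the sample replaces at most $pn$ responses by arbitrary nonnegative numbers, chosen after seeing the data. The \emph{breakdown point} of an estimator is the supremum of those $p$ for which its largest norm over all $p$-corruptions is bounded in probability. Define
\begin{equation}\label{pstar}
p^*(\tau)=\inf_{\theta\ne0}\Big\{(1-\tau)P(x^\top\theta>0)+\E\big[\ind\{x^\top\theta\le0\}\,(\tau-F(0\mid x))_+\big]\Big\}.
\end{equation}
For $\tau\le1/2$ we have $(\tau-F(0\mid x))_+\le1-\tau$, and hence $p^*(\tau)=\E(\tau-F(0\mid x))_+$. Without censoring, $p^*(\tau)=\min(\tau,1-\tau)$.

\begin{theorem}\label{break}
Let Assumptions \ref{A1}--\ref{A3} hold.
\begin{enumerate}
\item[(a)] Almost surely, for all large $n$, changing one response can make $|\cL_n|$ arbitrarily large.
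\item[(b)] Fix $\tau\in\T$. Suppose an estimator of the coefficient at level $\tau$ is consistent whenever Assumptions \ref{A1}--\ref{A3} hold at that single level with the given law of $x$. Then its breakdown point is at most $p^*(\tau)$.
\item[(c)] We have $\inf_{\T}p^*>0$. If $p<\inf_{\T}p^*$, then almost surely $\tilde\beta_n(\tau)$ is bounded uniformly over large $n$, $\tau\in\T$ and all $p$-corruptions.
\item[(d)] For every $\eta>0$ there is $p>0$ such that, almost surely for large $n$, every $p$-corruption satisfies $\sup_{\T}|\tilde\beta_n(\tau)-\beta(\tau)|\le\eta$. On clean data, almost surely for large $n$, the maximizers defining $\tilde\beta_n(\tau)$ are those over the set $\mathcal B$ of Corollary \ref{cor}(a), for all $\tau\in\T$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Section \ref{pf3}.
\end{proof}

\begin{remark}
Taking $\T=\{\tau\}$ shows that $\tilde\beta_n(\tau)$ has the optimal breakdown point $p^*(\tau)$. The L-estimator $\int\tilde\beta_n\,d\mu$ is strongly consistent with no tail condition, and its breakdown point is at least $\inf_\T p^*$. It inherits every limit theorem valid for the constrained L-estimator. Part (a) is elementary and is included for contrast.
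\end{remark}

\section{Examples}\label{ex}

We use the location model of Corollary \ref{cor}(b), under Assumptions \ref{A1} and \ref{A2}. For uniform designs on convex bodies, $q$ is the volume of the wet part of B\'ar\'any and Larman \cite{BL88}, and $nq(n)$ is the order of the expected number of hull vertices.

\begin{example}[A regressor and its square]
Suppose $\xi$ includes $t$ and $t^2$, where $t$ has no atoms. The set $\{-(t-t_0)^2\ge0\}$ is a closed halfspace of probability zero. Thus $h=0$ almost surely and $Z=y$, whatever the other regressors are. Consistency requires $zP(\varepsilon>z)\to0$, which fails for Cauchy errors. Strong consistency requires $\E\varepsilon_+<\infty$, as for a sample mean.
\end{example}

\begin{example}[Uniform design on a ball]
A cap of height $u$ has mass of order $u^{(d+1)/2}$, so $q(z)\asymp z^{-2/(d+1)}$. If $P(\varepsilon>z)\asymp z^{-\alpha}$, consistency holds if and only if $\alpha>(d-1)/(d+1)$.
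\end{example}

\begin{example}[Gaussian design]
Here $h(x)=1-\Phi(|\xi|)$ and $q(z)\asymp(\log z)^{(d-1)/2}/z$. In fixed dimension, consistency holds if and only if $(\log z)^{(d-1)/2}P(\varepsilon>z)\to0$.
\end{example}

\begin{example}[Designs that are always safe]
If $d=1$, then $q(z)\le2/z$. If $x$ has finite support, then $q(z)=0$ for large $z$. In both cases \eqref{loc} holds for every error law.
\end{example}

\begin{example}[Breakdown]
If $x^\top b_0\sim N(0,\sigma^2)$ and $\varepsilon\sim N(0,1)$, half of the responses are censored. Under Assumption \ref{A3}, the optimal breakdown point at the median is $\arctan(\sigma)/(2\pi)$, which is $1/8$ for $\sigma=1$.
\end{example}

\section{Conclusions}\label{concl}

Under our assumptions, Powell's criterion tolerates heavy tails only as far as the geometry of the design allows. The single variable $Z$ measures this exactly, and averaging over quantile levels does not help. A parameter space chosen from the data removes the tail condition and gives each regression quantile the best possible breakdown point.

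Several limits should be stated. The regressors are independent over time, and our dependence condition on the errors is not the $\alpha$-mixing condition of \cite{SDS24}. The inconsistency results concern global minimizers, which a local search may miss. The breakdown results concern response outliers, and optimality is proved for individual quantiles, not for their averages. We have not studied the computation of $\hat R(\tau)$.

\section{Appendix}\label{app}

\subsection{Preliminary Lemmas}

\begin{lemma}\label{emp}
Let Assumption \ref{A1} hold.
\begin{enumerate}
\item[(a)] $\operatorname{Var}\sum_if_i(x_i,U_i)\le K\sum_i\E f_i^2$. Also $\E_nf\to\E f$ almost surely for every integrable $f(x,U)$.
\item[(b)] If $\E[w(x,U)\mid x]=0$, then, with $H$ ranging over halfspaces,
\[
\E\sup_H\Big|\sum_{i\le n}\ind\{x_i\in H\}w(x_i,U_i)\Big|\le\big(C\sqrt d+\sqrt K\big)\sqrt{n\E w^2}.
\]
\item[(c)] Let $\mathcal C$ be a class of sets of the form $\{x\in A,\,y\le t(x)\}$ or $\{x\in A,\,y<t(x)\}$, with VC dimension $V\ge1$. Then
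\[
\E\sup_{B\in\mathcal C}|\E_n\ind_B-P(B)|\le C\sqrt{V/n}+C(K/n)^{1/3}.
\]
For a fixed model the supremum tends to zero almost surely.
\end{enumerate}
In (b) and (c) the constant $C$ is absolute.
\end{lemma}

\begin{proof}
(a) For $i\ne j$, integrating out $x_i$ and $x_j$ bounds the covariance by $\varrho_{|i-j|}(\E f_i^2\,\E f_j^2)^{1/2}$. Summing gives the inequality. Birkhoff's theorem gives an almost sure limit of $\E_nf$. The inequality and truncation identify it as $\E f$.

(b) Given $(U_i)$, the summands are independent. For a class of sets of VC dimension $V$ and fixed weights $w_i$, the expected supremum of the weighted Rademacher sum is at most $C(V\sum w_i^2)^{1/2}$; see \cite[Corollary 2.2.8 and Theorem 2.6.4]{VW96}. By symmetrization, the conditionally centered sum therefore contributes at most $C\sqrt{dn\E w^2}$. The conditional mean is at most $\int|\sum_iw(x,U_i)|\,dP(x)$ in absolute value, for every $H$. By (a), this has expectation at most $\sqrt{Kn\E w^2}$.

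(c) The same argument bounds the conditionally centered part by $C\sqrt{V/n}$. Let $\hat F_x$ be the empirical distribution function of $g(x,U_1),\dots,g(x,U_n)$. The conditional mean differs from $P(B)$ by at most $\int\sup_s|\hat F_x(s)-F(s\mid x)|\,dP(x)$. Bracket all half-lines to accuracy $1/k$ by $O(k)$ half-lines and use (a). The integrand then has expectation at most $1/k+C\sqrt{kK/n}$; now optimize over $k$. Finally, $n$ times the supremum is subadditive, so the supremum converges almost surely by Kingman's theorem. Its limit must be zero.
\end{proof}

The next lemma compares sample and population depth. Bounds of this kind are due to Hayakawa, Lyons and Oberhauser \cite{HLO23}. The short proof uses the sampling argument of G\"artner and Welzl \cite{GW01}.

\begin{lemma}\label{depth}
Put $c=1/\{24(d+1)\}$. Fix $x=(1,\xi^\top)^\top$ with $h=h(x)>0$, and draw $N-1$ independent regressors. Let $k$ be one plus the least number of them in a closed halfspace containing $x$. Then $P(k<cNh)\le2e^{-cNh}$.
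\end{lemma}

\begin{proof}
Let $\delta_m$ be the distance from $\xi$ to the convex hull of $\xi_1,\dots,\xi_m$. If $\delta_m>0$, let $u$ be the nearest point of the hull. The halfspace $\{v:(v-\xi)^\top(\xi-u)\ge0\}$ has probability at least $h$. If $\xi_{m+1}$ falls in it, moving from $u$ toward $\xi_{m+1}$ decreases the distance. Hence
\[
P(\delta_{m+1}<\delta_m)\ge hP(\delta_m>0).
\]
By Carath\'eodory's theorem, at most $d+1$ of $m+1$ points have the property that deleting them increases the distance. By exchangeability, the left side is at most $(d+1)/(m+1)$.

Take $m=\lceil2(d+1)/h\rceil\le3(d+1)/h$, so that $P(\delta_m=0)\ge1/2$. Form $\ell=\lfloor(N-1)/m\rfloor$ disjoint groups of size $m$, and note that $\ell+1\ge N/m$. Each group whose hull contains $\xi$ has a point in every halfspace containing $\xi$. By Hoeffding's inequality, $k\ge1+\ell/4\ge cNh$, except with probability at most $e^{-\ell/8}\le2e^{-cNh}$.
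\end{proof}

Define, with $F(0-\mid x)=0$,
\begin{align*}
W_M(b,\tau)&=\E\int_0^M\big|\ind\{x^\top b>s\}-\ind\{x^\top\beta(\tau)>s\}\big|\,|F(s\mid x)-\tau|\,ds,\\
\Delta(b,\tau)&=\E\operatorname{dist}\big(\tau,\,[F(m_b(x)-\mid x),\,F(m_b(x)\mid x)]\big).
\end{align*}

\begin{lemma}\label{sep}
Under Assumption \ref{A2} there is $M_0$ with the following property. For each $\eta>0$, both $W_{M_0}$ and $\Delta$ are bounded away from zero on $\{(b,\tau):\tau\in\T,\ |b-\beta(\tau)|\ge\eta\}$.
\end{lemma}

\begin{proof}
Say that a set \emph{spans} if it is not contained, up to a null set, in a proper linear subspace. For each $\tau$, the set $\{1/M<x^\top\beta(\tau)<M-1,\ |x|\le M\}$ spans for some $M$. It is contained in $\{0<x^\top\beta(\tau')<M\}$ for all $\tau'$ near $\tau$. By compactness there is $M_0$ such that $A_\tau=\{0<x^\top\beta(\tau)<M_0\}$ spans for every $\tau\in\T$.

Suppose one of the two functions tends to zero along $(b_j,\tau_j)$. Passing to a subsequence, $\tau_j\to\tau$ and the quantity inside the expectation tends to zero for almost every $x$. Fix such an $x\in A_\tau$, put $m=x^\top\beta(\tau)$, and let $u>0$ be small. If $x^\top b_j\ge m+2u$ and $j$ is large, that quantity is at least $\min(u,1)\{F(m+u\mid x)-\tau_j\}$. If $x^\top b_j\le m-2u$, it is at least $\min(u,1)\{\tau_j-F(m-u\mid x)\}$. Both bounds have positive limits. Hence $x^\top b_j\to x^\top\beta(\tau)$ almost everywhere on $A_\tau$. Since $A_\tau$ spans, $b_j\to\beta(\tau)$, and so $|b_j-\beta(\tau_j)|\to0$.
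\end{proof}

Write $\bar m=m_{\beta(\tau_1)}$. Then $m_{\beta(\tau)}\le\bar m$ almost surely for all $\tau\in\T$.

\begin{lemma}\label{basic}
Let Assumptions \ref{A1} and \ref{A2} hold, and fix $M\ge M_0$. Almost surely, uniformly in $b\in\R^{d+1}$ and $\tau\in\T$,
\[
W_{M_0}(b,\tau)\le\frac{G_n(\beta(\tau),\tau)-G_n(b,\tau)}n+\frac1n\int_M^\infty S_n(b,s,\tau)\,ds+\E(\bar m-M)_++o(1).
\]
\end{lemma}

\begin{proof}
Split the integral \eqref{gain} at $M$. By Lemma \ref{emp}(c), $S_n(b,s,\tau)/n$ converges uniformly to $\E[\ind\{x^\top b>s\}(\tau-F(s\mid x))]$. By Assumption \ref{A2}, the integral of this limit over $[0,M]$ is larger at $\beta(\tau)$ than at $b$ by exactly $W_M(b,\tau)\ge W_{M_0}(b,\tau)$. Finally, $\int_M^\infty S_n(\beta(\tau),s,\tau)\,ds\ge-\sum_i(\bar m(x_i)-M)_+$.
\end{proof}

\subsection{Weak and Strong Consistency}\label{pf1}

Call a halfspace $H$ \emph{heavy at level $s$} if $\#\{i\le n:x_i\in H,\ y_i>s\}>a\,\#H$. Since $1-\tau\ge a$, the score $S_n(b,s,\tau)$ can be positive only if $\{x^\top b>s\}$ is heavy at level $s$.

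\begin{lemma}\label{key}
Let Assumption \ref{A1} hold, and suppose $zP(Z>z)\to0$. There is $M_1$ such that the following holds with probability tending to one. If $s\ge M_1$ and $H$ is heavy at level $s$, then every $i\le n$ with $x_i\in H$ and $y_i>s$ has $Z_i>s$. If $\E Z<\infty$, this holds almost surely for all large $n$.
\end{lemma}

\begin{proof}
Put $t_j=2^jP(Z\ge2^j)$. Then $t_j\to0$, and $\sum_jt_j<\infty$ if $\E Z<\infty$. With $c$ as in Lemma \ref{depth}, choose $z_0=2^{j_0}$ so that $t_j\le ac/8$ for $j\ge j_0$. Choose $M_1$ with $P(y>M_1)<a/(2z_0)$.

Let $N=2^J\le n<2N$, with $J\ge j_0$. For $i\le2N$, let $k_i$ be one plus the least number of points $x_l$, $l\le N$, $l\ne i$, in a closed halfspace containing $x_i$. Consider three events.
\begin{enumerate}
\item[(E1)] Every $i\le2N$ with $y_i\ge1/h(x_i)$ has $k_i\ge cN/Z_i$.
\item[(E2)] $\#\{i\le2N:Z_i\ge z\}\le acN/z$ for all $z\ge z_0$.
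\item[(E3)] Every halfspace with $P(H)\ge1/z_0$ has $\#H\ge n/(2z_0)$, and $\#\{i\le n:y_i>M_1\}\le an/(2z_0)$.
\end{enumerate}

For an index in (E1) we have $Z_i=1/h(x_i)\ge1$. The other regressors are independent of $(x_i,y_i)$. By Lemma \ref{depth}, (E1) fails with probability at most
\begin{equation}\label{f1}
4N\,\E\big[e^{-cN/Z};\,Z\ge1\big]\le4\sum_{j\ge0}t_j\,2^{J-j}\exp(-c\,2^{J-j-1}).
\end{equation}

For (E2) it suffices that $\#\{i\le2N:Z_i\ge2^j\}\le acN2^{-j-1}$ for $j_0\le j\le J$. Indeed, the case $j=J$ forces the count to be zero, which covers all $z\ge N$. The $j$-th count has mean $2Nt_j2^{-j}\le acN2^{-j-2}$, and its variance is at most $K$ times its mean. By Chebyshev's inequality, (E2) fails with probability at most
\begin{equation}\label{f2}
C\sum_{j\le J}t_j2^{j-J}.
\end{equation}

Both \eqref{f1} and \eqref{f2} are convolutions of $(t_j)$ with summable sequences. So they tend to zero as $J\to\infty$, and they are summable in $J$ if $\E Z<\infty$. Event (E3) holds almost surely for large $n$ by Lemma \ref{emp}.

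Now suppose all three events hold, $s\ge M_1$, and $H$ is heavy at level $s$. Let $I=\{l\le n:x_l\in H,\ y_l>s\}$, and let $i\in I$ maximize $h(x_i)$. If $h(x_i)<1/s$, then $Z_l>s$ for all $l\in I$, as claimed.

Otherwise $z:=1/h(x_i)\le s<y_i$. Then $Z_i=z$, and $Z_l\ge z$ for every $l\in I$. The set $H$ contains a closed halfspace containing $x_i$, so $\#H\ge k_i$ and $P(H)\ge1/z$. If $z\ge z_0$, then (E2) and (E1) give
\[
\#I\le acN/z\le ak_i\le a\,\#H .
\]
If $z<z_0$, then (E3) gives $\#I\le an/(2z_0)\le a\,\#H$. Either case contradicts heaviness.
\end{proof}

Call an index $i\le n$ a \emph{spike of height $L$} if $y_i>Ln$ and $x_i$ lies outside the convex hull of the other $n-1$ regressors.

\begin{lemma}\label{spike}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $L>1$.
\begin{enumerate}
\item[(a)] If there is a spike of height $L$, then $\E_n(x^\top\hat\beta_n(\tau))_+\ge\tau_0L$ for all $\tau\in\T$.
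\item[(b)] A spike of height $L$ exists with probability at least $(1-1/L)^2\lambda/(K+\lambda)$, where $\lambda=nP(Z>Ln)$.
\item[(c)] For a fixed model there are constants $c_1,C_1>0$ such that, almost surely for large $n$, a spike of any height $L$ implies $|\cL_n|\ge c_1L-C_1$. This remains true if one response is altered.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Separate $x_i$ from the other points and rescale. This gives $b$ with $x_i^\top b=y_i$ and $x_l^\top b\le0$ for $l\ne i$. Its gain is $\tau y_i>\tau_0Ln$. Now use $G_n(b',\tau)\le\sum_l(x_l^\top b')_+$ with $b'=\hat\beta_n(\tau)$.

(b) Let $N'$ count the indices with $Z_i>Ln$, and let $N''\le N'$ count those among them that are spikes. If $Z_i>Ln$, some closed halfspace of probability less than $1/(Ln)$ contains $x_i$. Given $(x_i,y_i)$, it contains no other regressor with probability at least $1-1/L$. Hence $\E N''\ge(1-1/L)\lambda$. Also $\E(N'')^2\le\E(N')^2\le K\lambda+\lambda^2$. The Cauchy--Schwarz inequality gives the bound.

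(c) Let $2c_0=\min_{|b|=1}\E|x^\top b|$, which is positive by Assumption \ref{A2}. Choose $M$ with $\E[|x|\ind\{y>M\}]<ac_0/4$. Almost surely for large $n$, we have $\|b\|_n\ge c_0|b|$ for all $b$ and $\E_n[|x|\ind\{y>M\}]\le ac_0/4$. The last bound survives the alteration of one response, because $\max_{i\le n}|x_i|=o(n)$.

Let $b=\hat\beta_n(\tau)$. Since $G_n(b,\tau)\ge G_n(0,\tau)=0$,
\[
a\,\E_nm_b\le\E_n\min(y,m_b)\le M+ac_0|b|/4 .
\]
Therefore the average fitted value satisfies
\[
(\E_nx)^\top b=2\E_nm_b-\|b\|_n\le2M/a-c_0|b|/2 .
\]
By (a), $|b|\ge\tau_0L/\E_n|x|$. Integrate the last display against $\mu$ and use $\E_n|x|\to\E|x|$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{weak}}]
Assume (i), and fix $M\ge\max(M_0,M_1)$. On the event of Lemma \ref{key}, for all $b$, all $\tau\in\T$ and all $s\ge M$,
\begin{equation}\label{D}
S_n(b,s,\tau)\le D_n(s):=\sup_H\big[\#\{i\le n:x_i\in H,\ Z_i>s\}-a\,\#H\big]_+ .
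\end{equation}
Put $w_s=\ind\{\bar m(x)\le s\}\big(\ind\{Z>s\}-P(Z>s\mid x)\big)$. Where $\bar m(x)\le s$, Assumption \ref{A2} gives $P(Z>s\mid x)\le1-F(s\mid x)\le a$. Hence
\[
D_n(s)\le\#\{i\le n:\bar m(x_i)>s\}+Y_n(s),\qquad Y_n(s)=\sup_H\Big|\sum_{i\le n}\ind\{x_i\in H\}w_s(x_i,U_i)\Big| .
\]
We have $\E w_s^2\le P(Z>s)\le C/s$, so Lemma \ref{emp}(b) gives $\E Y_n(s)\le C\sqrt{n/s}$.

Fix $\delta>0$. By (i), $\max_{i\le n}Z_i\le\delta n$ with probability tending to one, and then $D_n(s)=0$ for $s\ge\delta n$. Also $\E\int_0^{\delta n}Y_n(s)\,ds\le C\sqrt\delta\,n$. Since $\delta$ is arbitrary,
\[
\frac1n\int_M^\infty D_n(s)\,ds\le\E(\bar m-M)_++o_P(1).
\]
Lemma \ref{basic} now gives
\[
\sup_{\tau\in\T}W_{M_0}(\hat\beta_n(\tau),\tau)\le2\E(\bar m-M)_++o_P(1).
\]
Let $M\to\infty$ and apply Lemma \ref{sep}. This proves (ii), and (ii) implies (iii).

Suppose (i) fails, so that $z_jP(Z>z_j)\ge2\eta>0$ along some $z_j\to\infty$. Fix $L>1$ and take $n=\lfloor z_j/L\rfloor$. Then $\lambda\ge\eta/L$ for large $j$. By Lemma \ref{spike}(b) and (c), $\limsup_nP(|\cL_n|\ge c_1L-C_1)>0$. As $L$ is arbitrary, this proves the second assertion and shows that (iii) fails.

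If $zP(Z>z)\to\infty$, then $\lambda\to\infty$ for each fixed $L$. So $\liminf_nP(|\cL_n|\ge c_1L-C_1)\ge(1-1/L)^2$, and we let $L\to\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{strong}}]
If $\E Z<\infty$, then \eqref{D} holds almost surely for large $n$. Moreover,
\[
\frac1n\int_M^\infty D_n(s)\,ds\le\E_n(Z-M)_+\to\E(Z-M)_+ .
\]
Apply Lemma \ref{basic}, let $M\to\infty$, and use Lemma \ref{sep}.

Suppose $\E Z=\infty$ and fix $L>1$. Let $A_i$ be the event that $Z_i>Li$ and $x_i$ is outside the convex hull of $x_1,\dots,x_{i-1}$. On $A_i$, the index $i$ is a spike of height $L$ in the sample of size $i$. The argument for Lemma \ref{spike}(b) gives
\[
P\Big(\bigcup_{i=n_0}^{n_1}A_i\Big)\ge\Big(1-\frac1L\Big)^2\frac{\lambda'}{K+\lambda'},\qquad\lambda'=\sum_{i=n_0}^{n_1}P(Z>Li).
\]
Here $\lambda'\to\infty$ as $n_1\to\infty$. So infinitely many $A_i$ occur with probability at least $(1-1/L)^2$. Apply Lemma \ref{spike}(c) and let $L\to\infty$.
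\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor}}]
(a) The proof of Theorem \ref{weak} bounds all global maximizers simultaneously. So they all lie in $\mathcal B$ with probability tending to one.

(b) We have $P(Z>z)=P(h(x)<1/z,\ y>z)$, and $q$ is nonincreasing. By independence,
\begin{align*}
P(Z>z)&\ge q(2z)P(\varepsilon>2z)-P(|x^\top b_0|>z),\\
P(Z>z)&\le q(z/2)P(\varepsilon>z/2)+P(|x^\top b_0|>z/2).
\end{align*}
The last terms in both lines are $o(1/z)$, because $\E|x|<\infty$.

(c) The first stage is strongly consistent, so $\hat A\to A$ almost surely with $A$ invertible. The two-stage estimators are $(\hat A^\top)^{-1}\hat\beta_n(\tau)$ and $(\hat A^\top)^{-1}\cL_n$. Their targets are $(A^\top)^{-1}\beta(\tau)$ and $(A^\top)^{-1}\cL_0$. Convergence and divergence are both preserved.
\end{proof}

\subsection{The Critical Dimension}\label{pf2}

\begin{proof}[\textbf{Proof of Theorem \ref{gauss}}]
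Rotate so that $v_n$ points along the first axis. By rotational invariance, $W_M(b,\tau)$ equals its value in dimension $d=2$ at the vector obtained by replacing the last $d-1$ coordinates of $b$ by their norm. This replacement preserves $|b-\beta(\tau)|$. So the bounds for $W_{M_0}$ in Lemma \ref{sep} do not depend on $n$.

The classes used in Lemma \ref{basic} have VC dimension $O(d)=o(n)$, so that lemma holds with $o_P(1)$ in place of $o(1)$. To prove (a) and (b), it therefore suffices to bound $n^{-1}\int_M^\infty S_n\,ds$, uniformly in $b$ and $\tau$, by $\omega(M)+o_P(1)$ with $\omega(M)\to0$.

(a) Use the bound $\E_n(y-M)_+$.

(b) Put $\nu_i=|b_0|+\sigma|\xi_{i1}|$. With $H=\{x^\top b>s\}$,
\[
S_n(b,s,\tau)\le\#\{i:2\nu_i>s\}+X(H,s),\qquad X(H,s)=\#\{i:x_i\in H,\ \varepsilon_i>s/2\}-a\,\#H .
\]
The first term contributes $\E(2\nu-M)_++o_P(1)$. Take $M$ so large that $P(\varepsilon>M/2)\le a/8$.

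We use the relative deviation inequalities \cite[Theorem 5.1]{BBL05}. For i.i.d.\ data and a class of VC dimension $V$, they imply that, with probability tending to one, every set $B$ in the class contains between $nP(B)/2-CV\log n$ and $2nP(B)+CV\log n$ observations. Apply this to $H$ and to $\{x\in H,\ \varepsilon>M/2\}$. Since $d=O(\log n)$, we obtain
\[
X(H,s)\le C\log^2n-\tfrac a4\,nP(H)\qquad\text{for all }H\text{ and all }s\ge M.
\]
Put $s_n=n/\log^3n$. The levels $s\le s_n$ contribute $O(1/\log n)$ to $n^{-1}\int X\,ds$.

For $s>s_n$, the inequality $X(H,s)>0$ requires an index with $\varepsilon_i>s_n/2$ and $h(x_i)\le C\log^2n/n$. Since $h(x)=1-\Phi(|\xi|)$, the second requirement implies $|\xi_i|^2\ge(2-o(1))\log n$. For fixed $0<\kappa<1$ and $d'=(2\kappa+o(1))\log n$, Cram\'er's theorem gives
\begin{equation}\label{chi}
P\big(\chi^2_{d'}\ge(2+o(1))\log n\big)=n^{-1+\kappa(1-\log\kappa)+o(1)} .
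\end{equation}
Choose $\kappa<\kappa_\alpha$ with $d\le2\kappa\log n$ for large $n$. The left side of \eqref{chi} increases with $d'$. So such an index exists with probability at most $n^{\kappa(1-\log\kappa)-\alpha+o(1)}$. This tends to zero, because $\kappa(1-\log\kappa)$ is increasing on $(0,1]$.

(c) Fix $L>1$. Parts (a) and (b) of Lemma \ref{spike} hold for each $n$, with $K=1$. Here
\[
\lambda\ge nP(\varepsilon>2Ln)\,P\big(h(x)<1/(Ln)\big)-nP(\nu>Ln),
\]
and the last term tends to zero. If $\alpha<1$, choose $\kappa\in(\kappa_\alpha,1)$ with $d\ge2\kappa\log n$ for large $n$. Then \eqref{chi} gives $\lambda\to\infty$. If $\alpha=1$, the law of large numbers for $|\xi|^2$ gives $P(h(x)<1/(Ln))\to1$, so $\liminf\lambda>0$.

Since $d=o(n)$, the largest eigenvalue of $\E_nxx^\top$ is at most $4$ with probability tending to one. Then $\|b\|_n\le2|b|$ for all $b$, and a spike forces $\inf_\T|\hat\beta_n(\tau)|\ge\tau_0L/2$. Apply Lemma \ref{spike}(b) with $L$ large.
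\end{proof}

\subsection{The Optimal Breakdown Point}\label{pf3}

\begin{proof}[\textbf{Proof of Theorem \ref{break}}]
(a) The regressors are almost surely distinct. So a vertex of their convex hull lies outside the hull of the others. Let its response tend to infinity and apply Lemma \ref{spike}(c).

\medskip
For the remaining parts we first record two facts. Suppose $|b_j|\to\infty$, $b_j/|b_j|\to\theta$ and $\tau_j\to\tau$. By Assumption \ref{A3} and dominated convergence,
\begin{equation}\label{inf}
\Delta(b_j,\tau_j)\to(1-\tau)P(x^\top\theta>0)+\E\big[\ind\{x^\top\theta\le0\}(\tau-F(0\mid x))_+\big].
\end{equation}
Together with Lemma \ref{sep}, this shows that $\inf_\T p^*>0$.

Next, for each $c$, the expectation of the bracket in the definition of $\hat\Delta_n$ is at most $\Delta(b,\tau)$. By Assumption \ref{A2}, equality holds for $c=\beta(\tau)$. The sets involved are Boolean combinations of a bounded number of halfspaces, and they have the form required in Lemma \ref{emp}(c). Altering one response changes one summand by at most one. Hence, almost surely, uniformly over all $p$-corruptions,
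\begin{equation}\label{disc}
\sup_{b,\tau}|\hat\Delta_n(b,\tau)-\Delta(b,\tau)|\le p+o(1).
\end{equation}

(b) We use a two-point argument, as in \cite{HS93}. Let $p>p^*(\tau)$ and $R>0$. By Assumption \ref{A3} there are halfspaces of arbitrarily small positive probability. So the infimum in \eqref{pstar} may be restricted to $\theta$ with $P(x^\top\theta>0)>0$. By \eqref{inf} there are $b$ and $\eta>0$ with $|b|>R$, $P(x^\top b>0)>0$ and $\Delta(b,\tau)+\eta<p$.

Write $m=m_b(x_i)$, and modify $y_i$ using independent auxiliary randomness.
\begin{itemize}
\item If $y_i<m$ and $F(m-\mid x_i)>\tau$, replace $y_i$ by $m$ with probability $1-\tau/F(m-\mid x_i)$.
\item If $y_i>m$ and $F(m\mid x_i)<\tau$, replace $y_i$ by $m$ with probability $\{\tau-F(m\mid x_i)\}/\{1-F(m\mid x_i)\}$.
\end{itemize}
This changes $y_i$ with probability $\Delta(b,\tau)$ and makes $m$ a conditional $\tau$-quantile. Then, with probability $\eta$, replace the response by $(x_i^\top b+\zeta_i)_+$, where $\zeta_i$ is Gaussian with $\tau$-quantile zero.

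The second step makes the inequalities of Assumption \ref{A2} strict, with coefficient $b$. The rank condition follows from Assumption \ref{A3}. Appending the i.i.d.\ auxiliary variables to $U_i$ does not increase any $\varrho_k$. So the estimator, applied to the modified sample, converges to $b$ in probability. By Lemma \ref{emp}(a), the modified sample is a $p$-corruption with probability tending to one. Since $R$ is arbitrary, the estimator breaks down at $p$.

\medskip
In the rest of the proof, statements hold almost surely for large $n$, uniformly over $\tau\in\T$ and over $p$-corruptions. Call $b$ a \emph{near-minimizer} if $\Lambda_n(b,\tau)\le2\inf\Lambda_n(\cdot,\tau)$. The norm $\|\cdot\|_n$ is unaffected by corruption, and it is equivalent to $|\cdot|$ with fixed constants.

(c) Let $\pi=P(y>0)$. Taking $\theta=(-1,0,\dots,0)^\top$ in \eqref{pstar} gives $p<p^*(\tau_0)\le\tau_0\pi$. We have $\hat s(\tau)\le M$ whenever
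\[
\tau_0\,\#\{i:0<y_i\le M\}-(1-\tau_0)\,\#\{i:y_i>M\}\ge0 .
\]
On clean data the left side, divided by $n$, converges to a limit that exceeds $p$ when $M$ is large. Each altered response changes the left side by at most one. So $\hat s(\tau)\le M$ for a fixed $M$.

By \eqref{inf} there are $R$ and $\eta>0$ such that $\Delta(b,\tau)\ge p+2\eta$ for all $|b|\ge R$ and $\tau\in\T$. By \eqref{disc}, $\hat\Delta_n(b,\tau)\ge\eta$ for these $b$. A near-minimizer satisfies $\Lambda_n(b,\tau)\le2\Lambda_n(0,\tau)\le4M$. So either $|b|<R$ or $\|b\|_n\le4M/\eta$. Hence $\hat R(\tau)$ and $\tilde\beta_n(\tau)$ are bounded.

(d) Choose $s_0>0$ with $P(0<y\le s_0)<a\pi/4$. For small $p$, fewer than $a\pi n/2$ responses lie in $(0,s_0]$, while $N_+\ge\pi n/2$. So $\hat s(\tau)>s_0$. By the proof of (c), $\hat s(\tau)$ is also bounded above, uniformly in small $p$. Since $\Delta(\beta(\tau),\tau)=0$, inequality \eqref{disc} shows that every near-minimizer satisfies
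\[
s_0\hat\Delta_n(b,\tau)\le2\Lambda_n(\beta(\tau),\tau)\le Cp+o(1).
\]
Thus $\Delta(b,\tau)\le Cp+o(1)$. By Lemma \ref{sep}, all near-minimizers are as close to $\beta(\tau)$ as we wish, once $p$ is small. Also $\min_\T|\beta(\tau)|>0$. It follows that $\hat R(\tau)/\|\beta(\tau)\|_n\in[3/2,5/2]$. So the constraint set contains a ball of fixed radius around $\beta(\tau)$, and it lies in a fixed ball $\{|b|\le B\}$.

Let $b=\tilde\beta_n(\tau)$ be computed from the corrupted sample, and let $I$ be the set of altered indices. Altering $y_i$ changes $G_n(\beta(\tau),\tau)-G_n(b,\tau)$ by at most $|x_i|\,|b-\beta(\tau)|$. Hence the clean gains satisfy
\[
G_n(\beta(\tau),\tau)-G_n(b,\tau)\le2B\sum_{i\in I}|x_i|\le2Bn\big(pM+\E_n[|x|\ind\{|x|>M\}]\big)
\]
for every $M$. The clean scores satisfy $\int_M^\infty S_n(b,s,\tau)\,ds\le\sum_i(B|x_i|-M)_+$. Insert both bounds in Lemma \ref{basic}. Choosing first $M$ large and then $p$ small makes $W_{M_0}(b,\tau)$ as small as we wish. Lemma \ref{sep} gives the first claim.

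The same argument with $I=\emptyset$ shows that the maximizers over $\mathcal B$ converge to $\beta(\tau)$ uniformly and almost surely. On clean data, both constraint sets eventually contain a ball of fixed radius around $\beta(\tau)$, and both sets of maximizers lie in that ball. Each is then the set of maximizers over the ball, so they coincide.
\end{proof}

\end{document}
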